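# The Bernstein–von Mises property of the long-memory parameter under FEXP-priors, for every smoothness above one half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior distribution of the long-memory parameter $d$ of a Gaussian time series, using the exact likelihood and a FEXP-prior of dimension $k$. Kruijer and Rousseau proved that it is asymptotically normal when the short-memory part has Sobolev-regularity $\beta>1$, the prior is restricted to a Sobolev ball and $k\asymp(n/\log n)^{1/(2\beta)}$. We prove a Bernstein–von Mises theorem for all $\beta>1/2$, in total variation and uniformly in the true spectral density. The prior need not be truncated, and $k$ may be as large as $n^{1-o(1)}$ instead of $o(\sqrt n)$. For $k\asymp n^{1/(2\beta)}$ the posterior concentrates at the minimax rate, with no logarithmic loss, and credible intervals have exact asymptotic coverage at every point of the Sobolev ball.

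## 1 Introduction

Consider a centred stationary Gaussian sequence $(X_t)_{t\in\mathbb Z}$ whose spectral density factorizes as
$$f_o(x)=|1-e^{ix}|^{-2d_o}M_o(x),\qquad x\in[-\pi,\pi].$$
The long-memory parameter $d_o\in(-\frac12,\frac12)$ is to be estimated, and the positive continuous function $M_o$ is a nuisance. If $\log M_o$ has Sobolev-regularity $\beta>1/2$, the minimax rate for $d_o$ is $n^{-(2\beta-1)/(4\beta)}$ (Moulines and Soulier, 2003; see also Iouditsky et al., 2001). It is attained by regressing the log-periodogram on the FEXP-model (Beran, 1993),
$$f_{d,k,\theta}(x)=|1-e^{ix}|^{-2d}\exp\Big\{\sum_{j=0}^k\theta_j\cos jx\Big\}.$$

Rousseau et al. (2012) used priors on this model to obtain posterior rates for $f_o$ and consistency for $d_o$. The closest work to ours is Kruijer and Rousseau (2013), KR hereafter, which we cite in its arXiv numbering. Their Theorem 2.1 is a Bernstein–von Mises (BVM) theorem for $d$. It assumes that $\beta>1$, that $k\asymp(n/\log n)^{1/(2\beta)}$ and that the prior is supported on a Sobolev ball, and it yields the minimax rate up to a power of $\log n$. In their Section 2.3 the authors doubt that $\beta>1/2$ can be reached in their setting. We know of no later result that removes these restrictions.

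The value $\beta=1$ corresponds to $k\approx\sqrt n$. Beyond it, the $L_2$-rate $\sqrt{k/n}$ no longer keeps $\log(f/f_o)$ bounded, so it does not justify a Taylor expansion of the likelihood. The same limit on the dimension appears in general Laplace approximations (Katsevich, 2025). Semi-parametric BVM theorems such as those of Castillo (2012) and Rosa (2026) presuppose a suitable localization of the posterior, and here that is the main difficulty.

### 1.1 Asymptotic framework

We observe $X=(X_1,\dots,X_n)$. Its covariance matrix under $f$ is $T_n(f)$, and up to a constant the log-likelihood is
$$l_n(f)=-\tfrac12\log\det T_n(f)-\tfrac12X^tT_n^{-1}(f)X .$$
The dimension $k=k_n$ is deterministic, $d$ and $\theta$ are a priori independent, and $\Pi(\cdot|X)$ denotes the posterior. The true density satisfies
$$\log M_o(x)=\sum_{j\ge0}\theta_{o,j}\cos jx,\qquad \theta_o\in\Theta(\beta,L_o)=\Big\{\theta:\sum_{j\ge0}(1+j)^{2\beta}\theta_j^2\le L_o\Big\},\tag{1.1}$$
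with $\beta>1/2$. For $\beta<1/2$ the function $\log|1-e^{ix}|$ itself has regularity $\beta$, so $d_o$ is not identifiable.

### 1.2 Summary of the results

Theorem 2.1 gives the BVM property for every $\beta>1/2$. It allows any $k\gtrsim(n/\log n)^{1/(2\beta)}$ such that $n/k$ exceeds every power of $\log n$. It covers the uniform prior on a Sobolev ball considered by KR, as well as untruncated Gaussian priors. The exact minimax rate and the coverage of credible intervals follow (Corollaries 2.1 and 2.2). Theorem 2.2 gives a posterior rate for $\log M_o$ in the supremum norm.

To localize the posterior we partition the parameter space according to which coordinates are large. This idea comes from Hoffmann et al. (2015) and Naulet (2022), who apply it to wavelet coefficients in white noise and density estimation. Our new ingredient is Lemma 3.5, which states that removing the large coordinates increases the exact likelihood. It needs no preliminary consistency, and it holds even when $\log(f/f_o)$ is as large as a power of $n$.

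### 1.3 Overview of the paper

Section 2 contains the assumptions and the results. Section 3 states the likelihood estimates and localizes the posterior. The theorems are proved in Sections 4 and 5, and Section 6 concludes. The estimates are proved in Appendices A–D, and the examples are verified in Appendix E.

### 1.4 Notation

Integrals over the circle with no stated measure are with respect to $dx/2\pi$, and $T_n(h)$ has entries $\int e^{i(l-m)x}h$. Distances on the circle are arc lengths. The span of $e^{ijx}$, $0\le j<n$, is $\mathcal P_n$. The Frobenius norm is $|G|_F$, the operator norm is $\|G\|$, and $\|\cdot\|_{TV}$ is the total variation norm. We write $u_{[k]}=(u_0,\dots,u_k)$, and $\Theta_k(\beta,L)$ for the Sobolev ball in $\mathbb R^{k+1}$.

Let $\eta_0=0$ and $\eta_j=2/j$, so that $-2\log|1-e^{ix}|=\sum_j\eta_j\cos jx$. Put
$$H_k=\sum_{j>k}\eta_j\cos jx,\qquad \Delta_k=\sum_{j>k}\theta_{o,j}\cos jx,\qquad r_k=\sum_{j>k}\eta_j^2,\qquad \sigma_n^2=\frac4{nr_k}\asymp\frac kn .$$

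A large constant $A$ is introduced below. The positive constants $C,c$ depend on the constants in the assumptions, but not on $A$. The symbol $\Lambda$ stands for $(\log n)^C$. All three may change from line to line. Statements hold for $n$ large, uniformly over the class $\mathcal F_n$ defined below. "With high probability" means with $P_o$-probability tending to one, uniformly over this class.

We use the following bounds for a standard normal vector $\xi$, a real matrix $G$ and $x\ge1$. They follow from Lemma 1 of Laurent and Massart (2000), and the second requires $G\ge0$:
$$P\big(|\xi^tG\xi-\operatorname{tr}G|>Cx|G|_F\big)\le2e^{-x},\qquad P\big(\xi^tG\xi>2\operatorname{tr}G+3x\|G\|\big)\le e^{-x}.\tag{1.2}$$

## 2 Main results

### 2.1 Assumptions on the prior and the true spectral density

Fix $\beta>1/2$, $L_o>0$ and $t\in(0,1/4)$. We assume
$$k\ge1,\qquad k(\log n)^p/n\to0\quad\text{for every }p.\tag{2.1}$$
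Thus any positive power of $\sigma_n$ absorbs any power of $\log n$. Let $\mathcal F_n$ be the set of densities satisfying (1.1) and
$$|d_o|\le\tfrac12-2t,\qquad \sum_{j>k}|\theta_{o,j}|\le\sigma_n\log n .$$
By the Cauchy–Schwarz inequality, the last condition is automatic when $k\gtrsim(n/\log n)^{1/(2\beta)}$.

The conditions on the prior use the following coordinates. Let $N=2k+1$ and $x_i=2\pi i/N$. Let $e_0,\dots,e_k$ be the cosine polynomials of degree at most $k$ with $e_i(x_j)=1_{i=j}$ for $0\le j\le k$. For $z=(z_*,z_0,\dots,z_k)$ put $g_z=\sum_{i=0}^kz_ie_i$, and let $\hat g_z$ be its vector of cosine coefficients. We parametrize the model by
$$d=d_o+z_*,\qquad \theta(z)=\theta_{o[k]}-z_*\eta_{[k]}+\hat g_z .\tag{2.2}$$
The shift by $z_*\eta_{[k]}$ is that of KR. It gives $\log(f_{d,k,\theta}/f_o)=-\Delta_k+z_*H_k+g_z$. For $A\ge2$ define
$$a_n=\sigma_n(\log n)^A,\qquad \mathcal U=\{z:\max_i|z_i|\le a_n\},\qquad \zeta_i=\zeta_i(w)=\frac{|w_i|\wedge1}{\sigma_n},$$
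where $i$ ranges over $\{*,0,\dots,k\}$.

The prior density $\pi_d$ is continuous and positive on $[-\frac12+t,\frac12-t]$, and vanishes elsewhere. The prior for $\theta$ is built from an integrable function $q_n\ge0$ with two properties.

**(P1)** There is $\gamma\in[1,2)$ such that, for every $A$, $q_n(\theta(z))>0$ on $\mathcal U$ and, for some $\kappa_n\to0$,
$$\log\frac{q_n(\theta(z+w))}{q_n(\theta(z))}\le\kappa_n\sum_{i:\,w_i\ne0}(1+\zeta_i)^\gamma\qquad\text{for all }z\in\mathcal U\text{ and all }w\text{ with }|w_*|\le1 .$$

**(P2)** For some $C_0\ge1$, $\int_{\|\theta\|>n^{C_0}}q_n(\theta)\,d\theta\le e^{-n}q_n(\theta_{o[k]})$.

We consider two classes of priors.

- **Prior I.** The density of $\theta$ is proportional to $q_n$.
- **Prior II.** The density of $\theta$ is proportional to $q_n1_{\Theta_k(\beta-1/2,L)}$. Here $k_1(n/\log n)^{1/(2\beta)}\le k\le k_2n^{1/(2\beta)}$ for positive constants $k_1,k_2$, and $L$ is large enough in terms of $\beta,L_o,t,k_2$.

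### 2.2 Examples of priors

The following examples are verified in Appendix E.

1. The uniform distribution on $\{\|\theta\|\le n\}$ is a Prior I, for every $k$ satisfying (2.1).
2. The Gaussian function $q_n=\exp\{-a\sum_j(1+j)^\alpha\theta_j^2\}$, $a>0$, satisfies (P1) and (P2) if $1\le\alpha\le2\beta$ and $k^\alpha\le n^{1-c}$. When $k\asymp n^{1/(2\beta)}$, this allows every $\alpha\in[1,2\beta)$.
3. The Laplace function $q_n=\exp\{-a\sum_j|\theta_j|\}$ satisfies (P1) and (P2) if $k\le n^{3/4-c}$.
4. Let $k$ and $L$ be as in Prior II. Consider a density on $\Theta_k(\beta-\frac12,L)$ proportional to $\exp\{h^t\theta+\ell(\theta)\}$, where $\ell(\theta)-\ell(\theta')=o(1)$ uniformly over $\|\theta-\theta'\|\le\sigma_n$. It is a Prior II if
$$\|h\|\le C(n/k)^{1-c},\qquad \|h\|=o(\sqrt n),\qquad h^t\eta_{[k]}=o(\sigma_n^{-1}).$$
In particular, the uniform distribution on this ball is a Prior II.

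Example 4 contains Prior A of KR, subject to the last two conditions on $h$. The first of these is automatic in the new range $\beta\le1$. The second is also used in their Appendix C.

### 2.3 Convergence rates and BVM-results

Write $T=T_n(f_o)$, and define the bias and the normalized score by
$$b_n=\frac1{r_k}\sum_{j>k}\eta_j\theta_{o,j},\qquad Z_n=\frac{\sigma_n}2\Big(X^tT^{-1}T_n(H_kf_o)T^{-1}X-\operatorname{tr}\big[T^{-1}T_n(H_kf_o)\big]\Big).$$

**Theorem 2.1.** *Let $\beta>1/2$ and assume (2.1). Under Prior I or Prior II,*
$$\sup_{f_o\in\mathcal F_n}E_o\big\|\Pi(d\in\cdot\,|X)-\mathcal N(d_o+b_n+\sigma_nZ_n,\ \sigma_n^2)\big\|_{TV}\to0 .$$
*Moreover, $Z_n$ converges in distribution to $\mathcal N(0,1)$, uniformly over $\mathcal F_n$.*

The variance displayed in KR is $2/(nr_k)$. As a check on our constant, at $k=0$ the expression $4/(nr_k)$ equals the classical parametric variance $6/(\pi^2n)$.

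**Corollary 2.1.** *If $k\asymp n^{1/(2\beta)}$, then for every $K_n\to\infty$,*
$$\sup_{f_o\in\mathcal F_n}E_o\,\Pi\Big(|d-d_o|>K_nn^{-\frac{2\beta-1}{4\beta}}\,\Big|\,X\Big)\to0 .$$

**Corollary 2.2.** *Let $d_n(p)$ be the posterior quantile of $d$ of order $p\in(0,1)$. If $k\gtrsim n^{1/(2\beta)}$, then $P_o(d_o\le d_n(p))\to p$ for every $f_o$ satisfying (1.1) with $|d_o|\le\frac12-2t$. If $k/n^{1/(2\beta)}\to\infty$, the convergence is uniform over these $f_o$.*

The coverage statement of KR requires in addition that $\sum_{j\ge k}j^{2\beta}\theta_{o,j}^2=o(1/\log n)$.

Our second result concerns the short-memory part.

**Theorem 2.2.** *Under the conditions of Theorem 2.1 there is a constant $K$ such that*
$$\sup_{f_o\in\mathcal F_n}E_o\,\Pi\Big(\Big\|\sum_{j\le k}\theta_j\cos(j\,\cdot)-\log M_o\Big\|_\infty>\sigma_n(\log n)^K\,\Big|\,X\Big)\to0 .$$

## 3 Decomposing the posterior

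### 3.1 Preliminaries

Let $\omega$ equal $f_o$ outside $(-1/n,1/n)$, and the average of $f_o$ on this interval. Then $\omega\asymp(|x|+1/n)^{-2d_o}$. Put $d\nu=(f_o/\omega)\,dx/2\pi$. This measure coincides with $dx/2\pi$ outside $(-1/n,1/n)$ and gives that interval the same mass. The two measures are therefore interchangeable for majorants that vary by a bounded factor over distances $1/n$.

For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(\nu)$. Let $\mathcal P=\omega^{1/2}\mathcal P_n$, so that $\|\omega^{1/2}p\|^2=\int|p|^2f_o$. Let $P$ be the orthogonal projection on $\mathcal P$, with kernel $K(x,x')$, and put $K_x=K(\cdot,x)$. For a function $h$, let $T[h]$ be the operator $p\mapsto P(hp)$ on $\mathcal P$, and put $B_u=T[e^u]$.

Let $\varphi_j$ be the orthonormal polynomials of $f_o$. They have real coefficients, so $T[h]$ is a real symmetric matrix in the basis $(\omega^{1/2}\varphi_j)_{j<n}$ when $h$ is real and even. Let $\xi_j$ be the linear combination of $X_1,\dots,X_{j+1}$ with the coefficients of $\varphi_j$, and set
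$$y=\sum_{j<n}\xi_j\,\omega^{1/2}\varphi_j .$$
Under $f_oe^u$ the vector $\xi$ has covariance $B_u$. In particular it is standard normal under $P_o$, and
$$l_n(f_oe^u)-l_n(f_o)=-\tfrac12\big(F(u)-F(0)\big),\qquad F(u)=\log\det B_u+Q(u),\qquad Q(u)=\langle B_u^{-1}y,y\rangle .$$

**Lemma 3.1.** *With $\rho=\frac12\min(1,\beta-\frac12)$,*
$$|K(x,x')|\le C\min(n,|x-x'|^{-1}),\qquad |K(x,x)-n|\le Cn(1+n|x|)^{-\rho}.$$

It follows that
$$\|Ph\|_\infty\le C\log n\,\|h\|_\infty,\qquad |T[h]|_F^2\le\int h^2K(x,x)\,d\nu\le Cn\|h\|^2.\tag{3.1}$$

To remove the singularity of $H_k$, put
$$e_*(x)=H_k(|x|\vee n^{-C_1}),\qquad u(z)=-\Delta_k+z_*e_*+g_z .$$

**Lemma 3.2.** *If $C_1$ is large enough, then $e_*-H_k$ has norm at most $n^{-2}$ in $L_2(\nu)$ and in $L_2(dx)$. Moreover, for $|d|\le\frac12-t$ and $\|\theta\|\le n^{C_0}$,*
$$\big|2l_n(f_{d,k,\theta})-2l_n(f_o)+F(u(z))-F(0)\big|\le n^{-2}\big(1+Q(u(z))\big).$$

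Both lemmas are proved in Appendix A. We fix such a $C_1$.

For $i\ge0$, the function $e_i$ is the sum of the normalized Dirichlet kernels centred at the points of $\{x_i,-x_i\}$. These functions are orthogonal in $L_2(dx)$, and $\int e_i^2\in\{1/N,2/N\}$. Also $|H_k(x)|\le C/(k|x|)$ by Abel summation, and
$$H_k'(x)=-\cos(Nx/2)/\sin(x/2).\tag{3.2}$$
Put $x_*=0$ and $E_i(x)=(1+k\,||x|-x_i|)^{-1}$. For all $i$, including $*$, we obtain
$$|e_i|\le\Lambda E_i,\qquad \int|e_i'|\le\Lambda,\qquad \sum_i|e_i|\le C\log n .\tag{3.3}$$
In particular, $\|u(z)\|_\infty\le\epsilon_n:=a_n\log^2n$ on $\mathcal U$. Finally, $r_k\ge4/(k+1)$ gives $|b_n|\le\sigma_n\log n$.

### 3.2 A Taylor approximation for the score

The derivative of $F$ at $s$ in the direction $h$ is $\int hW_s\,d\nu$, where
$$W_s=V_s-e^s|y_s|^2,\qquad V_s(x)=e^{s(x)}\langle B_s^{-1}K_x,K_x\rangle,\qquad y_s=B_s^{-1}y .$$
Put $S_i=-\int e_iW_0\,d\nu=\langle T[e_i]y,y\rangle-\operatorname{tr}T[e_i]$.

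**Lemma 3.3.** *We have $Z_n\to\mathcal N(0,1)$ uniformly. The following statements hold with high probability.*

*(a) $\|y\|_\infty^2\le\Lambda n$. Whenever $\|s\|_\infty\le\epsilon_n$,*
$$\|y_s-y\|_\infty\le\Lambda\epsilon_n\sqrt n,\qquad \|W_s-W_0\|_\infty\le\Lambda\epsilon_nn .$$

*(b) $S_*=2Z_n/\sigma_n+O(1)$. Uniformly in $z\in\mathcal U$ and $i$,*
$$\int e_i(W_{u(z)}-W_0)\,d\nu=O(\sigma_n^{\rho-1})+\begin{cases}nz_i\int e_i^2,&i\ge0,\\ 2\sigma_n^{-2}(z_*-b_n),&i=*.\end{cases}$$

*(c) If $k/\log n\to\infty$, then $\sum_{i\ge0}S_i^2\le Cn$.*

The proof is in Appendix B.

### 3.3 Removing the large coordinates

Let $\mathcal W$ be the set of nonzero vectors $w$ with coordinates in $n^{-2}\mathbb Z$, such that $|w_*|\le1$ and each nonzero coordinate satisfies $a_n/2\le|w_i|\le n^{C_0+1}$. We identify $w$ with the function $w_*e_*+g_w$. Let
$$\mathcal U_w=\{z\in\mathcal U:\ |z_i|\le n^{-2}\text{ whenever }w_i\ne0\}.$$
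If $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of $B_w$, define
$$\mathcal D(w)=\sum_j\varrho(\log\lambda_j),\qquad \varrho(x)=x^2\wedge|x| .$$

**Lemma 3.4.** *For $w\in\mathcal W$, $\sum_i\zeta_i^2\le\Lambda\mathcal D(w)$.*

A vector in $\mathcal W$ with $m$ nonzero coordinates therefore has $\mathcal D(w)\ge m(\log n)^{2A}/\Lambda$, and there are at most $n^{Cm}$ such vectors. For $A$ large it follows that
$$\sum_{w\in\mathcal W}\exp\{-\mathcal D(w)/\log^2n\}\to0 .\tag{3.4}$$

**Lemma 3.5.** *Let $A$ be large enough. With high probability, for all $w\in\mathcal W$ and all $s=u(z)$ with $z\in\mathcal U_w$,*
$$F(s+w)-n^{-2}Q(s+w)\ge F(s)+c\,\mathcal D(w).$$

These lemmas are proved in Appendices C and D. They localize the posterior as follows.

**Lemma 3.6.** *For $A$ large enough, $\Pi(\mathcal U|X)\to1$ in probability under Prior I. The posterior under Prior II is within $o_{P_o}(1)$, in total variation, of the posterior under Prior I with the same $q_n$.*

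*Proof.* For a set $\mathcal V$ of parameters let
$$J(\mathcal V)=\int_{\mathcal V}e^{l_n(f_{d,k,\theta})-l_n(f_o)}\pi_d(d)\,q_n(\theta)\,\mathrm dd\,\mathrm d\theta .$$
On $\mathcal U$ we have $|F(u(z))-F(0)|\le C\epsilon_n(n+\|y\|^2)$. By (P1) with $w=-z$, we also have $q_n(\theta(z))\ge e^{-o(n)}q_n(\theta_{o[k]})$ there. The volume of $\mathcal U$ is at least $e^{-Ck\log n}$. Hence $J(\mathcal U)\ge e^{-o(n)}q_n(\theta_{o[k]})$ with high probability. Likelihood ratios have mean one, so (P2) and Markov's inequality give $J(\|\theta\|>n^{C_0})=o_{P_o}(J(\mathcal U))$.

Now take a point outside $\mathcal U$, in the support of the prior, with $\|\theta\|\le n^{C_0}$. Round its coordinates of modulus above $a_n$ to $n^{-2}\mathbb Z$, and replace the others by zero. This gives a $w\in\mathcal W$ such that the point lies in $\mathcal U_w+w$.

Translate the point by $-w$. By Lemmas 3.2 and 3.5, its log-likelihood increases by at least $c\mathcal D(w)-1$. By (P1) and Lemma 3.4, its log prior density decreases by at most
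$$C+C(\log n)^{-(2-\gamma)A}\sum_i\zeta_i^2=o(\mathcal D(w)),$$
provided $A$ is large. Translations preserve volume, so
$$J\big(\mathcal U^c\cap\{\|\theta\|\le n^{C_0}\}\big)\le J(\mathcal U)\sum_{w\in\mathcal W}e^{-c\mathcal D(w)}.$$
The first claim follows from (3.4).

For the second claim it suffices to show that the posterior under Prior I gives mass $1-o_{P_o}(1)$ to $\Theta_k(\beta-\frac12,L)$. Condition on $\mathcal U$ and on $z_*$, and put $v=(z_i/\sigma_n)_{i\ge0}$. Integrate Lemma 3.3(b) along a segment, and apply (P1) in both directions. The log posterior density, minus its value at $v=0$, is then
$$\frac{\sigma_n}2\sum_{i\ge0}S_iv_i-\frac{n\sigma_n^2}4\sum_{i\ge0}v_i^2\int e_i^2+o(k+\|v\|^2).$$
By Lemma 3.3(c), this lies between $-C(k+\|v\|^2)$ and $Ck-c\|v\|^2$. Comparing with the mass of the unit cube, we find that $\|v\|^2\le Ck$ with posterior probability tending to one. The constant depends only on $\beta,L_o,t$.

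On this event $\|\hat g_z\|^2\le C\sigma_n^2$, and (2.2) gives
$$\sum_{j\le k}(1+j)^{2\beta-1}\theta_j^2\le3L_o+Ck^{2\beta}/n+Ca_n^2(k^{2\beta-2}+\log n).$$
The second term is at most $Ck_2^{2\beta}$ and the third tends to zero. The sum is therefore below $L$ when $L$ is large enough. ∎

## 4 Proof of Theorem 2.1

The limit of $Z_n$ is given by Lemma 3.3. By Lemma 3.6 we may work under Prior I and condition on $\mathcal U$. Condition also on $z_0,\dots,z_k$, and put
$$v=z_*/\sigma_n,\qquad \hat v=b_n/\sigma_n+Z_n .$$
The range of $v$ is $|v|\le(\log n)^A$ with $A\ge2$, and $|\hat v|\le2\log n$ with high probability. Lemma 3.3(b) gives
$$\frac{\partial}{\partial v}\Big(-\frac12F(u(z))\Big)=-(v-\hat v)+O(\sigma_n^\rho),$$
uniformly on $\mathcal U$.

The error in Lemma 3.2 is $o(1)$ on $\mathcal U$, and $\pi_d(d)/\pi_d(d_o)\to1$ uniformly there. By (P1), the values of $\log q_n$ at $v$ and at $\hat v$ differ by at most $\kappa_n(1+|v-\hat v|)^2$. The conditional posterior density of $v$ is thus proportional to
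$$\exp\big\{-\tfrac12(v-\hat v)^2+o(1)(1+|v-\hat v|)^2\big\}\,1_{|v|\le(\log n)^A},$$
where the $o(1)$ is uniform in $v$ and in $z_0,\dots,z_k$.

By dominated convergence in the variable $v-\hat v$, this law is within $o(1)$ of $\mathcal N(\hat v,1)$ in total variation, with the same uniformity. The centre $\hat v$ does not depend on $z_0,\dots,z_k$, so the bound survives integration over these coordinates. It holds with high probability, and total variation is bounded, so its expectation tends to zero. ∎

## 5 Proof of Theorem 2.2 and of the corollaries

By (2.2), the function in Theorem 2.2 equals $g_z-z_*\sum_{j\le k}\eta_j\cos jx-\Delta_k$. On $\mathcal U$ it is bounded by $Ca_n\log n$. Lemma 3.6 proves the theorem with $K=A+2$.

For the corollaries, the Cauchy–Schwarz inequality gives
$$\frac{|b_n|}{\sigma_n}\le\frac{\sqrt n}{2k^\beta}\Big(\sum_{j>k}j^{2\beta}\theta_{o,j}^2\Big)^{1/2}.$$
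If $k\asymp n^{1/(2\beta)}$, the right side is bounded and $\sigma_n\asymp n^{-(2\beta-1)/(4\beta)}$. This proves Corollary 2.1.

Under the conditions of Corollary 2.2 the right side tends to zero, pointwise in the first case and uniformly in the second. Theorem 2.1 then yields $d_n(p)=d_o+\sigma_n(Z_n+\Phi^{-1}(p)+o_{P_o}(1))$, where $\Phi$ is the standard normal distribution function. The claim follows. ∎

## 6 Conclusion

The BVM property for the long-memory parameter holds throughout the range $\beta>1/2$ of the frequentist theory. Neither truncation of the prior nor a logarithmic loss in the rate is needed. The dimension $k$ is deterministic in our results, and its rate-optimal choice uses $\beta$. We have not treated dimensions within a power of $\log n$ of $n$. For the Laplace prior, we have verified the conditions at the rate-optimal $k$ only when $\beta>2/3$.

## References

Beran, J. (1993). Fitting long-memory models by generalized linear regression. *Biometrika* 80, 817–822.

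Castillo, I. (2012). A semiparametric Bernstein–von Mises theorem for Gaussian process priors. *Probab. Theory Related Fields* 152, 53–99.

Garnett, J. B. (1981). *Bounded Analytic Functions*. Academic Press.

Hoffmann, M., Rousseau, J. and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. *Ann. Statist.* 43, 2259–2295.

Hosking, J. R. M. (1981). Fractional differencing. *Biometrika* 68, 165–176.

Iouditsky, A., Moulines, E. and Soulier, P. (2001). Adaptive estimation of the fractional differencing coefficient. *Bernoulli* 7, 699–731.

Katsevich, A. (2025). Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound. *Information and Inference* 14, iaaf020.

Kruijer, W. and Rousseau, J. (2013). Bayesian semi-parametric estimation of the long-memory parameter under FEXP-priors. *Electron. J. Statist.* 7, 2947–2969. arXiv:1202.4863.

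Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 1302–1338.

Moulines, E. and Soulier, P. (2003). Semiparametric spectral estimation for fractional processes. In *Theory and Applications of Long-Range Dependence*, 251–301. Birkhäuser.

Naulet, Z. (2022). Adaptive Bayesian density estimation in sup-norm. *Bernoulli* 28. arXiv:1805.05816.

Rosa, P. (2026). Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939.

Rousseau, J., Chopin, N. and Liseo, B. (2012). Bayesian nonparametric estimation of the spectral density of a long or intermediate memory Gaussian process. *Ann. Statist.* 40, 964–995.

Simon, B. (2005). *Orthogonal Polynomials on the Unit Circle, Part 1*. American Mathematical Society.

## A Proofs of Lemmas 3.1 and 3.2

We use the following facts about a symmetric measure $\mu$ on the circle with orthonormal polynomials $\varphi_j$ (Simon, 2005, Chapters 1 and 2).

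- The prediction variances $v_j=\min\{\int|m|^2d\mu:\deg m\le j,\ m(0)=1\}$ are nonincreasing, and the $n\times n$ Toeplitz determinant is $\prod_{j<n}v_j$.
- The partial autocorrelations $\alpha_j$ satisfy $v_j=v_{j-1}(1-\alpha_j^2)$. By the Szegő recursion, $|\varphi_j|^2\le\frac{1+|\alpha_j|}{1-|\alpha_j|}|\varphi_{j-1}|^2$ on the circle.
- By the Christoffel–Darboux formula, $|\sum_{j<n}\varphi_j(x)\overline{\varphi_j(x')}|\le2|\varphi_n(x)\varphi_n(x')|/|1-e^{i(x-x')}|$.

*Proof of Lemma 3.1.* Let $\mathsf F_n$ be the Fejér kernel. We have $K(x,x)/\omega(x)=\sup_{p\in\mathcal P_n}|p(x)|^2/\int|p|^2f_o$. Let $D_x$ be the reproducing kernel of $\mathcal P_n$ for $dx/2\pi$. Taking $p=D_x$ gives a lower bound, and applying the Cauchy–Schwarz inequality to $p(x)=\int p\overline{D_x}$ gives an upper bound:
$$\frac{n}{\mathsf F_n*f_o(x)}\le\frac{K(x,x)}{\omega(x)}\le n\,\mathsf F_n*f_o^{-1}(x).$$

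Since $\sum_jj^\rho|\theta_{o,j}|\le C$, each function $f=f_o^{\pm1}$ is $|x|^a$ times a positive $\rho$-Hölder function, with $|a|\le1-4t$. Recall that $\mathsf F_n(x)\le C\min(n,1/(nx^2))$.

Let $|x|\ge1/n$. For $|x'-x|\le|x|/2$ we have $|f(x')/f(x)-1|\le C(|x'-x|/|x|)^\rho$. This region contributes $O((n|x|)^{-\rho})$ to $\mathsf F_n*f(x)/f(x)-1$, and its complement contributes $O(1/(n|x|))$. For $|x|<1/n$, direct integration gives $\mathsf F_n*f(x)\le Cn^{-a}$. This proves the diagonal estimate, and hence $|K|\le Cn$.

It remains to show that $\omega|\varphi_n|^2\le C$. By Szegő's formula, $f_o=v_\infty|\Psi_1\Psi_2|^2$, where
$$\Psi_1=(1-e^{ix})^{-d_o},\qquad \Psi_2=\exp\Big\{\tfrac12\sum_{j\ge1}\theta_{o,j}e^{ijx}\Big\}.$$
Thus $v_j/v_\infty-1=\min\int|m\Psi_1\Psi_2-1|^2$, the minimum being over polynomials of degree at most $j$ with constant term one.

The partial autocorrelations of $|\Psi_1|^2$ are $d_o/(j-d_o)$ (Hosking, 1981). Its prediction polynomial $m_1$ of degree $\lfloor j/2\rfloor$ therefore satisfies $\int|m_1\Psi_1-1|^2\le C/j$.

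The Sobolev space of order $\beta>1/2$ is a Banach algebra, so $\Psi_2^{\pm1}$ have bounded norms in it. The Fourier partial sum $m_2$ of $1/\Psi_2$ of degree $\lfloor j/2\rfloor$ thus satisfies $\|m_2\Psi_2\|_\infty\le C$ and $\int|m_2\Psi_2-1|^2\le Cj^{-2\beta}$.

Taking $m=m_1m_2$ gives $\sum_{l>j}\alpha_l^2\le\log(v_j/v_\infty)\le C/j$, and so $\sum_{n/2<l\le n}|\alpha_l|\le C$. Hence $|\varphi_n|^2\le C|\varphi_j|^2$ for $n/2\le j<n$. Averaging over $j$ yields $\omega|\varphi_n|^2\le CK(x,x)/n\le C$. ∎

*Proof of Lemma 3.2.* Put $\delta_1=n^{-C_1}$ and $\delta_2=n^{-C_0-2}$. The function $e_*-H_k$ vanishes outside $|x|<\delta_1$, where it equals $2\log(|x|/\delta_1)+O(1)$. There $\nu$ has density of order $(n|x|)^{-2d_o}$. This gives the first claim.

Let $f=f_{d,k,\theta}$, $\tilde f=f_oe^{u(z)}$ and $M=\exp\sum_j\theta_j$. The two densities agree on $|x|\ge\delta_1$. Also $f\asymp M|x|^{-2d}$ on $|x|\le\delta_2$, and $\tilde f\asymp M|x|^{-2d_o}\delta_1^{-2z_*}$ on $|x|<\delta_1$. Therefore
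$$\int_{|x|<\delta_1}(f+\tilde f)\le CM\delta_1^{1-2d}\le C\delta_1^{2t}\inf_{\delta_1\le|x|\le\delta_2}f .$$

On an interval, the squared modulus of an algebraic polynomial of degree below $n$ is at most $n^2$ times its average. The substitution $\tan(x/2)$ then gives, for $p\in\mathcal P_n$,
$$\sup_{|x|\le\delta_2}|p|^2\le Cn^2\delta_2^{-1}\int_{|x|\le\delta_2}|p|^2 .$$
For $C_1$ large, the part $|x|<\delta_1$ of this integral can be absorbed in the left side. Consequently
$$\int|p|^2|f-\tilde f|\le Cn^2\delta_2^{-1}\delta_1^{2t}\int|p|^2\tilde f\le n^{-4}\int|p|^2\tilde f .$$
So $T_n(f)$ lies between $(1\pm n^{-4})T_n(\tilde f)$, which proves the second claim. ∎

## B Proof of Lemma 3.3

*Part (a).* The variable $y(x)$ is Gaussian with $E_o|y(x)|^2=K(x,x)\le Cn$. A grid of mesh $n^{-3}$ and Bernstein's inequality for $\omega^{-1/2}y$ give $E_o\|y\|_\infty^2\le Cn\log n$.

By (3.1), the Neumann series for $B_s^{-1}$ converges in the supremum norm as well as in $L_2(\nu)$. Uniformly in $x$,
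$$y_s=y-T[s]y+O(\Lambda\epsilon_n^2\sqrt n),\qquad V_s(x)=(1+s(x))K(x,x)-\langle T[s]K_x,K_x\rangle+O(n\epsilon_n^2).$$
This proves (a).

*Part (b).* Put $G_i(s)=2T[e_i]T[s]-T[e_is]$. The last display and $\int|e_i|\,d\nu\le\Lambda/k$ give
$$\int e_i(W_s-W_0)\,d\nu=\langle G_i(s)y,y\rangle+\operatorname{tr}T[e_is]-\operatorname{tr}(T[e_i]T[s])+O(\Lambda n\epsilon_n^2/k).\tag{B.1}$$

We first estimate the traces. By Lemma 3.1, the integral of $|K(x,x')|^2$ over the pairs whose shorter connecting arc contains a given point is $O(\log n)$. With (3.3), we get for every bounded $s$
$$|\operatorname{tr}T[e_is]-\operatorname{tr}(T[e_i]T[s])|\le\|s\|_\infty\iint|K(x,x')|^2|e_i(x)-e_i(x')|\,d\nu\,d\nu\le\Lambda\|s\|_\infty.\tag{B.2}$$
Splitting at $|x|=1/k$ shows that $\int E_i(1+n|x|)^{-\rho}\le\Lambda k^{-1}(k/n)^\rho$. The diagonal estimate then gives
$$\operatorname{tr}T[e_is]=n\int e_is+O(\Lambda\sigma_n^{2\rho-2}\|s\|_\infty).\tag{B.3}$$

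Next we bound the fluctuations. We have
$$\int|K(x,x')|^2E_j^2(x')\,d\nu(x')\le CnE_j^2(x).$$
To see this, let $D=||x|-x_j|$. The bound is immediate if $kD\le1$. Otherwise the region $|x'-x|\le D/2$ contributes at most $4E_j^2(x)K(x,x)$, and its complement at most $C/(kD^2)$.

The Frobenius norm of $T[e_i]T[e_j]$ is at most the $L_2$-norm of the kernel $e_i(x)K(x,x')e_j(x')$. Together with (3.1), this yields
$$|G_i(e_j)|_F^2\le\Lambda n\int E_i^2E_j^2\le\frac{\Lambda\sigma_n^{-2}}{(1+k|x_i-x_j|)^2}.$$
Also $|G_i(\Delta_k)|_F\le C\sqrt n\,\|e_i\|\,\|\Delta_k\|_\infty\le\Lambda$. Apply (1.2) to these $O(k^2)$ matrices. By linearity, with high probability,
$$|\langle G_i(u(z))y,y\rangle-\operatorname{tr}G_i(u(z))|\le\Lambda(\log n)^A\qquad\text{for all }i\text{ and all }z\in\mathcal U .$$

By (B.2), (B.3) and (2.1), the right side of (B.1) at $s=u(z)$ is therefore $n\int e_iu(z)+O(\sigma_n^{\rho-1})$. Replacing $e_*$ by $H_k$ costs $O(1)$. The expansion in (b) now follows from orthogonality, together with $\int H_k^2=r_k/2$ and $\int H_k\Delta_k=r_kb_n/2$.

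The variable $2Z_n/\sigma_n$ is the centred quadratic form of $T[H_k]$. By (3.1) and Lemma 3.2, it differs from $S_*$ by $o_{P_o}(1)$. Taking $s=e_*$ in (B.2) and (B.3) gives
$$\operatorname{Var}S_*=2|T[e_*]|_F^2=4\sigma_n^{-2}(1+o(1)).$$
Since $\sigma_n\|T[e_*]\|\le\sigma_n\Lambda\to0$, diagonalization and Lyapunov's theorem give the uniform normal limit of $Z_n$.

*Part (c).* Let $\Sigma^2=\sum_{i\ge0}S_i^2$. By (3.1), $E_o\Sigma^2\le Cn$. The gradient of $\Sigma$ with respect to $y$ is $2T[g]y$, where $g=\sum_{i\ge0}(S_i/\Sigma)e_i$. We have $\int g^2\le2/N$ and hence $\|g\|_\infty^2\le2$, so $\|g\|^2\le C/k$. The Gaussian Poincaré inequality gives $\operatorname{Var}\Sigma\le CE_o\|y\|_\infty^2/k=o(n)$, which proves (c). ∎

## C Proof of Lemma 3.4 and related bounds

Everything in this appendix is deterministic. Fix $w\in\mathcal W$ and write $\mathcal D=\mathcal D(w)$. Note that $\|w\|_\infty+\|w'\|_\infty\le n^C$.

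Divide the circle into the *cells* $I_i=\{|x-x_i|\le\pi/N\}$, $|i|\le k$. Put
$$m_i=\sup_{I_i}|g_w|,\qquad \mathcal M=\frac nk\Big(w_*^2+\sum_{|i|\le k}m_i^2\wedge1\Big).$$
Since $\sum_i\zeta_i^2\le C\mathcal M$, Lemma 3.4 is contained in the next result.

**Lemma C.1.** *We have $\mathcal M\le\Lambda\mathcal D$ and $n\int(w^2\wedge1)\,d\nu\le\Lambda\mathcal D$. With $E=\{|w|>1\}$, there is a subspace of $\mathcal P$ of codimension $R\le\Lambda\mathcal D$ on which*
$$\int_E(1+e^w)|p|^2d\nu\le n^{-3}\|p\|^2.\tag{C.1}$$

*Proof. Step 1: peak polynomials.* Let $h=\log^2n/n$, $r=\lfloor\log^{3/2}n\rfloor$ and $l=\lfloor n/r\rfloor$. The polynomial $p_\circ=(l^{-1}\sum_{j<l}e^{ijx})^r$ belongs to $\mathcal P_n$. It satisfies $p_\circ(0)=\|p_\circ\|_\infty=1$, and $|p_\circ(x)|\le e^{-r}$ for $|x|\ge h$.

Take $2h$-separated points $t_j$, and let $p=\sum_jc_jp_\circ(\cdot-t_j)$ with $\max|c_j|=|c_{j_0}|=1$. Then $|p|\le2$ everywhere, and $|p|\le ne^{-r}$ at distance at least $h$ from all the $t_j$. By Bernstein's inequality, $|p|\ge1/2$ within $1/(4n)$ of $t_{j_0}$. Since $f_o\ge c|x|$, we get $n^{-C}\le\int|p|^2f_o\le C$. In particular the translates are linearly independent. Note that $e^{-r}$ is smaller than any power of $1/n$.

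*Step 2: high peaks of $w$.* Divide the circle into *short arcs* $J$ of length between $2h$ and $3h$, and put $M_J=\max_Jw$. Split them into three families of pairwise non-adjacent arcs. Within a family, order the maxima as $M_{(1)}\ge M_{(2)}\ge\dots$.

Apply Step 1 to the maximizers of the first $j$ arcs. Within $n^{-C}$ of each of them, $w\ge M_{(j)}-1$. The min–max principle gives $\lambda_j\ge n^{-C_2}e^{M_{(j)}}$ for a constant $C_2\ge1$. With $M_0=2C_2\log n$ it follows that
$$\sum_{J:\,M_J>M_0}M_J\le6\mathcal D.\tag{C.2}$$

Let $\mathcal J$ be any family of short arcs. Require $p\in\mathcal P_n$ to vanish to order $r_J=\lceil\log^3n+(M_J)_+\rceil$ at the centre of each $J\in\mathcal J$. Taylor's formula and Bernstein's inequality give
$$\sup_J|p|\le\frac{(3nh)^{r_J}}{r_J!}\|p\|_\infty\le e^{-r_J}\|p\|_\infty .$$
By Lemma 3.1, $\|p\|_\infty^2\le Cn^2\int|p|^2f_o$. In view of (C.2), we have
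$$\int_{\cup\mathcal J}(1+e^w)|p|^2f_o\le n^{-3}\int|p|^2f_o\tag{C.3}$$
on a subspace of codimension at most $\Lambda|\mathcal J|+6\mathcal D$. For $\mathcal J_+=\{J:M_J>M_0\}$ this codimension is at most $\Lambda\mathcal D$.

*Step 3: arcs on which $w$ is not small.* Suppose that $|w|\ge\mu$ on $m$ disjoint arcs of length at least $1/(k\Lambda)$, where $n^{-2}\le\mu\le1$. We claim that
$$\mu^2mn/k\le\Lambda\mathcal D.\tag{C.4}$$
The sign of $w$ is the same on at least half of these arcs. By (2.1), those arcs contain the $h$-neighbourhoods of at least $mn/(k\Lambda)$ points that are $2h$-separated. Consider the quotient $\int e^w|p|^2f_o/\int|p|^2f_o$ on the span of the corresponding peak polynomials.

If the sign is positive, the quotient is at least $e^\mu(1-n^{-3})$. If it is negative, intersect the span with the subspace (C.3) for $\mathcal J_+$. Since $e^w\le n^{2C_2}$ outside $\cup\mathcal J_+$, the quotient is then at most $e^{-\mu}+2n^{-3}$.

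In both cases, at least $mn/(k\Lambda)-\Lambda\mathcal D$ eigenvalues satisfy $|\log\lambda_j|\ge\mu/2$. Each contributes at least $\mu^2/4$ to $\mathcal D$, which proves (C.4).

*Step 4: finding the arcs.* Let $g$ be a trigonometric polynomial of degree at most $k$ with $\|g\|_\infty\le n^C$. On a cell, its Taylor polynomial of degree $\lceil\log n\rceil$ approximates $g$ and $g'$ within $n^{-2}$. Markov's inequality for algebraic polynomials therefore gives
$$\sup_{I_i}|g'|\le\Lambda k\big(\sup_{I_i}|g|+n^{-2}\big).\tag{C.5}$$

Call a cell *dominant* if $m_i\ge\max(n^{-1},4|w_*|\sup_{I_i}|e_*|)$. By (C.5), such a cell contains an arc of length $1/(k\Lambda)$ on which $|g_w|\ge m_i/2$, and hence $|w|\ge m_i/4$. Group the values $m_i\wedge1$ into $O(\log n)$ dyadic classes and apply (C.4) to each. The dominant cells thus contribute at most $\Lambda\mathcal D$ to $\mathcal M$. By (3.3), the other cells contribute at most $3/n+\Lambda w_*^2n/k$.

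It remains to bound $w_*^2n/k$ when $w_*\ne0$. If $I_0$ is dominant, then $m_0\ge|w_*|$ and we are done. Otherwise (C.5) gives $|g_w'|\le\Lambda k|w_*|$ on $I_0$. By (3.2), $|e_*'(x)|\ge1/x$ for $n^{-C_1}<x\le1/N$. For a suitable $\delta=1/(k\Lambda)$, the function $w$ is therefore monotone on $[\delta,2\delta]$, with $|w'|\ge|w_*|/(4\delta)$. So $|w|\ge|w_*|/16$ on the first or the last quarter of this interval, and (C.4) applies.

Since $\mathcal M\ge1$, we conclude that $\mathcal M\le\Lambda\mathcal D$.

*Step 5: the other claims.* By (3.3), $\sum_i\sup_{I_i}(w^2\wedge1)\le\Lambda k\mathcal M/n$. This gives the integral bound. It also bounds the number of cells meeting $E$, so $E$ is covered by at most $\Lambda\mathcal D$ short arcs. Now (C.3) gives (C.1). ∎

From now on $A$ is so large that $\mathcal D\ge1$. The next lemma makes a bounded element of $\mathcal P$ small on $E$, at a controlled cost.

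**Lemma C.2.** *For each $r\in\mathcal P$ there is $\tilde r\in\mathcal P$ such that*
$$\|\tilde r-r\|^2+\int_E(1+e^w)|\tilde r|^2d\nu\le\Lambda\|r\|_\infty^2\,\mathcal D/n .$$

*Proof.* Consider the measure $d\mu=dx/2\pi+e^w1_E\,d\nu$. Its $n\times n$ Toeplitz determinant is $\prod_j(1+\tilde\lambda_j)$, where the $\tilde\lambda_j$ are the ordered eigenvalues of the form $\int_Ee^w|p|^2d\nu$ relative to $\int|p|^2$ on $\mathcal P_n$.

We have $\omega\ge c/n$ and $\int|p|^2f_o\le Cn\int|p|^2$. So $\tilde\lambda_j$ is at most $Cn^2$ times the $j$-th eigenvalue of $T[e^w1_E]$. The latter is at most $\lambda_j$, and by (C.1) it is at most $n^{-3}$ for $j>R$. The logarithm of the determinant is therefore at most $\Lambda\mathcal D$.

The prediction variances of $\mu$ are at least one and nonincreasing. Hence $v=v_{\lfloor n/3\rfloor}$ satisfies $\log v\le\Lambda\mathcal D/n$. Let $m$ be the minimizing polynomial divided by $v$. It has constant term $1/v$ and $\int|m|^2d\mu=1/v$, so
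$$\int|1-m|^2+\int_Ee^w|m|^2d\nu=1-\frac1v\le\Lambda\mathcal D/n .$$
Since $\|1-m\|_\infty^2\le n\int|1-m|^2$, the same bound holds for $\|1-m\|^2$.

Write $r=\omega^{1/2}p$. Let $\chi$ be a smooth function that equals one on $[-\frac13,\frac13]$ and vanishes outside $[-\frac12,\frac12]$. Define $p_1$ by multiplying the $j$-th coefficient of $p$ by $\chi(j/n)$, and put $p_2=p-p_1$. The corresponding convolution kernel is $O(n(1+n|x|)^{-2})$, and $\omega(x)/\omega(x')\le C(1+n|x-x'|)$. It follows that $\omega^{1/2}(|p_1|+|p_2|)\le C\|r\|_\infty$.

The spectra of $p_1$, $p_2$ and $m$ lie in $[0,n/2]$, $(n/3,n)$ and $[0,n/3]$ respectively. Hence $\tilde r=\omega^{1/2}(mp_1+\bar mp_2)$ belongs to $\mathcal P$. It satisfies
$$|\tilde r-r|\le C\|r\|_\infty|1-m|,\qquad |\tilde r|\le C\|r\|_\infty|m| .$$
Finally, $\int_E|\tilde r|^2d\nu\le2\|\tilde r-r\|^2+2\|r\|_\infty^2\nu(E)$, and $\nu(E)\le\Lambda\mathcal D/n$ by Lemma C.1. ∎

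The Dirichlet kernels decay slowly, so a very large coordinate could affect the whole circle. The last lemma controls this effect. The cut-off by an outer function in its proof is a standard device in the interpolation of Hardy spaces.

**Lemma C.3.** *Let $w^\flat=\sum_{|w_i|\le1}w_ie_i$ and $b=(1-e^w)1_{E^c}$. Then*
$$\|b\|^2+\int|b+w^\flat|\,d\nu\le\Lambda\mathcal D/n .$$

*Proof.* The bound on $\|b\|^2$ follows from Lemma C.1. Let $w^\sharp=w-w^\flat$, which is a cosine polynomial because $|w_*|\le1$. By (3.3), $\|w^\flat\|_\infty\le\Lambda$. Considering $E$ and $E^c$ separately, we find
$$|b+w^\flat|\le\Lambda\big(w^2\wedge1+|w^\sharp|\wedge1\big).$$
It thus suffices to prove $\int|w^\sharp|\wedge1\le\Lambda\mathcal D/n$, since passing to $\nu$ costs $O(1/n)$.

Let $G=e^{ikx}w^\sharp(x)/(\Lambda_1(e^{iNx}-1))$, where $\Lambda_1$ is a power of $\log n$. This is a rational function of $e^{ix}$. It vanishes at infinity and has poles only on the unit circle.

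On a cell with $m_i\le1$ we have $w^\sharp(x_i)=0$ and $|w^\sharp|\le\Lambda$. By (C.5), $|G|\le1$ there if $\Lambda_1$ is large enough. There are at most $k\mathcal M/n$ other cells, and on each of them $|G|\le n^C/|x-x_i|$. So $v=\log_+|G|$ satisfies $\int v\le\mu:=\Lambda\mathcal D/n$, where $\mu\ge1/n$.

Let $\tilde v$ be the conjugate function of $v$, and let $O=e^{-v-i\tilde v}$ be the outer function with modulus $e^{-v}$. Both $G$ and $\bar G$ are boundary values of functions in the Smirnov class, and the second vanishes at the origin. A Smirnov function with bounded boundary values belongs to $H^\infty$ (Garnett, 1981, Chapter II). Hence $GO$ has only nonnegative frequencies, and $G\bar O$ has only negative ones. With $P_+$ the Riesz projection,
$$GO=P_+\big(G(O-\bar O)\big),\qquad |GO|=|G|\wedge1,\qquad |G(O-\bar O)|\le2(|\tilde v|\wedge1).$$

Conjugation and $P_+$ are of weak type $(1,1)$ (Garnett, 1981, Chapter III). If $\int|g|\le\mu$, the image $g_1$ of $g$ under either operator therefore satisfies
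$$\int|g_1|\wedge1\le\int_0^1\min(1,C\mu/\tau)\,d\tau\le C\mu\log(e+1/\mu).$$
Applying this twice gives $\int|G|\wedge1\le C\mu\log^2n$. Since $|w^\sharp|\le2\Lambda_1|G|$, the proof is complete. ∎

## D Proof of Lemma 3.5

We keep the notation of Appendix C, write $B=B_w$, and work on the event of Lemma 3.3. We first bound the likelihood ratio at $s=0$, where a union bound over $w$ is possible. We then pass to $s=u(z)$ deterministically.

*Step 1: the case $s=0$.* Put $\vartheta=1/\log n$, $\phi(\lambda)=1/(\lambda\vee\vartheta^2)$ and $\psi(\lambda)=2\phi(\lambda)-\lambda\phi(\lambda)^2$. Define
$$p_0=\phi(B)y,\qquad v=p_0-y,\qquad \Xi=\log\det B+\Big\langle\Big(\psi(B)-I+\frac{B^{-1}}{2n^2}\Big)y,y\Big\rangle .$$
Diagonalizing $B$ gives $E_oe^{-\vartheta\Xi/2}=\prod_j\Gamma(\lambda_j)^{-1/2}$, where
$$\Gamma(\lambda)=\lambda^\vartheta\Big(1-\vartheta+\vartheta\psi(\lambda)+\frac{\vartheta}{2n^2\lambda}\Big).$$

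We claim that $\log\Gamma(\lambda)\ge c\vartheta\varrho(\log\lambda)$. If $\lambda=e^x\ge\vartheta^2$, then $\psi(\lambda)=1/\lambda$, and so
$$\log\Gamma(\lambda)\ge\log\big((1-\vartheta)e^{\vartheta x}+\vartheta e^{-(1-\vartheta)x}\big).$$
The right side is convex in $x$ and vanishes with its derivative at zero. Its second derivative is at least $c\vartheta$ on $[-1,1]$, which proves the claim in this case. If $\lambda<\vartheta^2$, then $\psi(\lambda)\ge\vartheta^{-2}$, and
$$\Gamma(\lambda)\ge\lambda^\vartheta\,\vartheta^{-(1-2\vartheta)}\Big(\frac{\vartheta}{2n^2\lambda}\Big)^{2\vartheta}\ge\lambda^{-\vartheta}.$$
This proves the claim. By Markov's inequality, $P_o(\Xi<c\mathcal D)\le e^{-c\vartheta\mathcal D}$ for a small $c$.

The variables $\|v\|^2$ and $\int_Ee^w|p_0|^2d\nu$ are the quadratic forms of $(\phi(B)-I)^2$ and $\phi(B)T[e^w1_E]\phi(B)$. The first matrix has norm at most $\Lambda$ and trace at most $\Lambda\mathcal D$. The second is bounded by $B\phi(B)^2\le\vartheta^{-2}I$. By (C.1), all but $R$ of its eigenvalues are at most $\Lambda n^{-3}$, so its trace is also at most $\Lambda\mathcal D$.

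Apply (1.2) with $x=\mathcal D$, and sum the exceptional probabilities using (3.4). With high probability, for all $w\in\mathcal W$,
$$\Xi\ge c\mathcal D,\qquad \|v\|^2+\int_E(1+e^w)|p_0|^2d\nu\le\Lambda\mathcal D.\tag{D.1}$$
Here we also used $\int_E|p_0|^2d\nu\le2\|v\|^2+2\|y\|_\infty^2\nu(E)$.

*Step 2: the quadratic form.* Let $\|s\|_\infty\le\epsilon_n$. For every $p\in\mathcal P$,
$$\begin{aligned}Q(s+w)&\ge2\operatorname{Re}\langle y,p\rangle-\int e^{s+w}|p|^2d\nu\\&=Q(s)-\int e^s|p-y_s|^2d\nu+\int e^s(1-e^w)|p|^2d\nu .\end{aligned}\tag{D.2}$$
Apply Lemma C.2 to $r=y_s-y$. By Lemma 3.3(a),
$$\|\tilde r-r\|^2+\int_E(1+e^w)|\tilde r|^2d\nu\le\Lambda\epsilon_n^2\mathcal D .$$
Choose $p=p_0+\tilde r=y_s+v'$, where $v'=v+\tilde r-r$. The Cauchy–Schwarz inequality and (D.1) give
$$\int e^s|v'|^2d\nu=\|v\|^2+O(\Lambda\epsilon_n\mathcal D),$$
$$\int_Ee^s(1-e^w)|p|^2d\nu=\int_E(1-e^w)|p_0|^2d\nu+O(\Lambda\epsilon_n\mathcal D).$$

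On $E^c$ we have $1-e^w=b$, and we expand
$$e^s|p|^2-|p_0|^2=(e^s|y_s|^2-|y|^2)+2\operatorname{Re}(e^sy_s\overline{v'}-y\bar v)+(e^s|v'|^2-|v|^2).$$
The integral of $b$ times the middle term is bounded by
$$2\|b\|\big(\|e^sy_s-y\|_\infty\|v'\|+\|y\|_\infty\|v'-v\|\big)\le\Lambda\epsilon_n\mathcal D .$$
The last term obeys the same bound, since $|b|\le2$. Moreover,
$$-\|v\|^2+\int(1-e^w)|p_0|^2d\nu=\langle(\psi(B)-I)y,y\rangle .$$
Thus (D.2) becomes $Q(s+w)\ge Y-\Lambda\epsilon_n\mathcal D$, where
$$Y=Q(s)+\langle(\psi(B)-I)y,y\rangle+\int b\,(e^s|y_s|^2-|y|^2)\,d\nu,\qquad |Y|\le\Lambda n .$$
We also have $Q(s+w)\ge\frac12\langle B^{-1}y,y\rangle$. Adding these two lower bounds with weights $1-2n^{-2}$ and $n^{-2}$ gives
$$(1-n^{-2})Q(s+w)\ge Y+\frac{\langle B^{-1}y,y\rangle}{2n^2}-\Lambda\epsilon_n\mathcal D-1 .\tag{D.3}$$

*Step 3: the determinant.* Let $\tilde B_s=T[e^s(1-b)]$, and note that $e^{-1}\le1-b\le e$. On the subspace of Lemma C.1, the quotient $\langle B_{s+w}p,p\rangle/\langle\tilde B_sp,p\rangle$ is $1+O(n^{-3})$. So the eigenvalues of $\tilde B_s^{-1}B_{s+w}$ are $1+O(n^{-3})$, except possibly the $R$ largest and the $R$ smallest.

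Replacing $s$ by zero changes the logarithm of the quotient by at most $2\epsilon_n$. The same is then true of the logarithm of each ordered eigenvalue. Hence
$$\log\det(\tilde B_s^{-1}B_{s+w})=\log\det(\tilde B_0^{-1}B)+O(R\epsilon_n+n^{-2}).$$

Next, $\det(B_s^{-1}\tilde B_s)=\det(I-G_s)$, where $G_s=B_s^{-1/2}T[e^sb]B_s^{-1/2}$. We have $\operatorname{tr}G_s=\int bV_s\,d\nu$, and (3.1) gives
$$|G_s|_F\le C\sqrt n\,\|b\|,\qquad |G_s-G_0|_F\le C\epsilon_n\sqrt n\,\|b\| .$$
On the convex set $e^{-1}I\le I-G\le eI$, the function $\log\det(I-G)+\operatorname{tr}G$ has gradient $-G(I-G)^{-1}$. The Frobenius norm of this gradient is at most $e|G|_F$. So the values of the function at $G_s$ and $G_0$ differ by $O(\epsilon_nn\|b\|^2)$. Altogether,
$$\log\det B_{s+w}-\log\det B_s=\log\det B-\int b\,(V_s-V_0)\,d\nu+O(\Lambda\epsilon_n\mathcal D).\tag{D.4}$$

*Step 4: conclusion.* Add (D.3) and (D.4). By Lemmas C.3 and 3.3(a), we may replace $-b$ by $w^\flat$ at a further cost of $\Lambda\epsilon_n\mathcal D$. This gives
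$$F(s+w)-n^{-2}Q(s+w)-F(s)\ge\Xi+\int w^\flat(W_s-W_0)\,d\nu-\Lambda\epsilon_n\mathcal D-1 .$$

Now let $s=u(z)$ with $z\in\mathcal U_w$. If $w_i\ne0$, then $|z_i|\le n^{-2}$. Since $|b_n|\le\sigma_n\log n$, Lemma 3.3(b) gives $|\int e_i(W_s-W_0)\,d\nu|\le\Lambda/\sigma_n$ for these $i$. Each nonzero $\zeta_i$ is at least $\frac12(\log n)^A$, so Lemma 3.4 yields
$$\Big|\int w^\flat(W_s-W_0)\,d\nu\Big|\le\Lambda\sum_i\zeta_i\le\Lambda(\log n)^{-A}\mathcal D .$$
The exponent in $\Lambda$ does not depend on $A$. For $A$ large, all error terms are therefore $o(\mathcal D)$, uniformly in $w$ and $z$. The lemma follows from $\Xi\ge c\mathcal D$. ∎

## E Verification of the examples

In this appendix $\Lambda$ may depend on $A$. Example 1 is immediate. Condition (P2) holds with $C_0=2$ in Examples 2 and 3, because $q_n(\theta_{o[k]})\ge c$ and the tail integral is at most $C^ke^{-cn^2}$.

For (P1), let $z\in\mathcal U$ and $v=\theta(z+w)-\theta(z)=\hat g_w-w_*\eta_{[k]}$. Call $w$ *small* if all $|w_i|\le1$. In that case $|w_i|=\sigma_n\zeta_i$ for all $i$. Otherwise some $\zeta_i$ equals $\sigma_n^{-1}$. In both cases $|w_*|=\sigma_n\zeta_*$ and $\|\hat g_w\|^2\le Ck^{-1}\sum_{i\ge0}w_i^2$.

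*Example 2.* Put $\langle\theta,\theta'\rangle_\alpha=\sum_j(1+j)^\alpha\theta_j\theta_j'$ and $\tau^2=k^\alpha/n\le n^{-c}$. Then $\sigma_n\|\eta_{[k]}\|_\alpha\le\Lambda\tau$, so $\theta^\circ=\theta_{o[k]}-z_*\eta_{[k]}$ satisfies $\|\theta^\circ\|_\alpha\le C$. The log-ratio in (P1) is at most $a$ times
$$\big(2|\langle\theta^\circ,v\rangle_\alpha|-\tfrac12\|v\|_\alpha^2\big)+\big(2|\langle\hat g_z,v\rangle_\alpha|-\tfrac12\|v\|_\alpha^2\big).$$
The first bracket is at most $C\min(1,\|v\|_\alpha)\le\Lambda\tau\sum_i\zeta_i$, whether or not $w$ is small.

For the second bracket, note that all Fourier partial sums of $g_z$ are bounded by $\Lambda\sigma_n$. By Abel summation, a multiplier on $\{-k,\dots,k\}$ with supremum and variation at most $V$ maps $g_z$ to a function bounded by $\Lambda V\sigma_n$. The multiplier $(1+|j|)^\alpha/|j|$, $j\ne0$, gives
$$|w_*\langle\hat g_z,\eta_{[k]}\rangle_\alpha|\le\Lambda\tau^2\zeta_* .$$

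Let $m=\lfloor\alpha\rfloor\ge\alpha/2$ and $\nabla g=g(\cdot+2\pi/N)-g$. The symbol of $\nabla$ has modulus of order $|j|/k$. The terms $j\ge1$ of $\langle\hat g_z,\hat g_w\rangle_\alpha$ sum to $\int G\,\nabla^mg_w$, where $G$ is obtained from $g_z$ by the multiplier
$$2(1+|j|)^\alpha(e^{-2\pi ij/N}-1)^{-m}1_{j\ne0}.$$
Since $m\le\alpha$, its supremum and variation are $O(k^\alpha)$. Hence $\|G\|_\infty\le\Lambda k^\alpha\sigma_n$. Since $2m\ge\alpha$, we also have $\int|\nabla^mg_w|^2\le Ck^{-\alpha}\|\hat g_w\|_\alpha^2$.

Both integrals equal averages over the $N$ nodes. If $w$ has $S$ nonzero coordinates, then $\nabla^mg_w$ is nonzero at no more than $CS$ nodes. Apply the Cauchy–Schwarz inequality on these nodes, and add the term $j=0$, to get
$$|\langle\hat g_z,\hat g_w\rangle_\alpha|\le\Lambda\tau\sqrt S\,\|\hat g_w\|_\alpha\le\Lambda\tau\sqrt S\,(\|v\|_\alpha+\tau\zeta_*).$$
The second bracket is therefore at most $\Lambda\tau^2(S+\zeta_*^2)$. As $\zeta_*\le C\sqrt n$, (P1) holds for $\gamma$ close enough to two.

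*Example 3.* If $w$ is small, the log-ratio is at most $a\sum_j|v_j|\le\Lambda\sigma_n\sum_i\zeta_i$. Otherwise it is at most $a\sum_j|\theta_j(z)|\le C+\Lambda\sqrt k\,\sigma_n$. When $k\le n^{3/4-c}$, this is $o(\sigma_n^{-\gamma})$ for $\gamma$ close enough to two.

*Example 4.* Let $\operatorname{pr}$ be the Euclidean projection on the convex set $\Theta_k(\beta-\frac12,L)$, and take
$$q_n(\theta)=\exp\{h^t\theta+\ell(\operatorname{pr}\theta)\}\,1_{\|\theta\|\le\sqrt L+1}.$$
For $L\ge L_o$ this is positive on $\mathcal U$, and (P2) is trivial. We may assume that $\theta(z+w)$ lies in its support. Then $\|v\|\le C$ and $\|\hat g_w\|\le C$, so $\|v\|\le C\sigma_n\sum_i\zeta_i$ whether or not $w$ is small.

The projection is a contraction. Dividing a segment into pieces of length at most $\sigma_n$ shows that $\ell\circ\operatorname{pr}$ changes by $o(1)(1+\sum_i\zeta_i)$. Next, $|w_*h^t\eta_{[k]}|=o(1)\zeta_*$. If $w$ is small, then
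$$|h^t\hat g_w|\le Cn^{-1/2}\|h\|\sum_i\zeta_i=o(1)\sum_i\zeta_i .$$
Otherwise $|h^t\hat g_w|\le C\|h\|=o(\sigma_n^{-\gamma})$ for $\gamma$ close enough to two. This proves (P1). ∎
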